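\documentclass[aps,pra,onecolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cV}{{\cal V}}
\newcommand{\cJ}{{\cal J}}
\newcommand{\cE}{{\cal E}}
\newcommand{\HS}{{\rm HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{A short proof of the dynamical TAP equations for the spherical $p$-spin model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short rigorous proof of Biroli's dynamical TAP equations for the Langevin dynamics of the spherical $p$-spin model, on bounded time intervals and in external fields of bounded mean square. The spherical constraint is imposed on average, the force is cut off far from the sphere, and the equation for the magnetisations holds in mean square over the sites. The reaction term is identified as the divergence of a vector field on the space of couplings, by one change of variables in the Gaussian measure. For the isotropic Hamiltonian the errors vanish as a power of $N$, with high probability and simultaneously for all initial conditions and fields, which may therefore depend on the couplings. For the Hamiltonian without repeated indices there is one more error term, which vanishes when all local magnetisations are $o(\sqrt N)$. For $p\ge4$ this term cannot be omitted.
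\end{abstract}
\maketitle

The equations of Thouless, Anderson and Palmer (TAP) \cite{TAP} describe the local magnetisations of a mean field spin glass in a single sample. They differ from the na\"{\i}ve mean field equations by the Onsager reaction term. Biroli \cite{Biroli} found their dynamical counterpart for the spherical $p$-spin model. It is a closed system for the magnetisations, the correlation, the response and the spherical multiplier, in which the reaction term is an integral over the past. The initial configuration is allowed to depend on the couplings in any way. At zero magnetisation the system reduces to the equations of \cite{CHS,CK}.

The derivation in \cite{Biroli} is formal. The dynamics is written as a functional integral in superspace, and a double Legendre transform is expanded in the inverse temperature as in \cite{Plefka}. All orders beyond the second are discarded, and a causal solution is then selected. We are not aware of a proof.

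The closest rigorous results concern macroscopic quantities for particular initial conditions. Ben Arous, Dembo and Guionnet \cite{BDG} proved the equations of \cite{CHS,CK}, with a soft constraint, for initial conditions independent of the couplings. They use Girsanov's theorem, self-averaging, compactness and uniqueness for the limit equations. By conditioning the Hamiltonian, Dembo and Subag \cite{DS} extended this analysis to initial conditions in a band around a critical point and to certain Gibbs initial conditions. For arbitrary initial conditions, differential inequalities for one-time observables were obtained in \cite{BGJ}. Dynamical mean field equations of related models have been proved by Gaussian conditioning \cite{CCM} and by the cavity method \cite{DGPZ}.

In this article we prove the dynamical TAP equations directly at finite $N$. The difference between the thermal average of the force and the force at the averaged configuration, tested against a vector, has the form $J\cdot W(J)$, where $J$ is the tensor of couplings. The field $W$ is a sum of thermal covariances, so it is small and has a small derivative. For such a field $J\cdot W$ is close to $N^{-1}\dv W$, except with a probability much smaller than any exponential in $N$. The chain rule shows that $N^{-1}\dv W$ is the reaction term, and a union bound covers all initial conditions. Three choices of the test vector then give all the equations. The argument needs no expansion, no conditioning, no time discretisation of the dynamics and no limiting process.

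The precise statement is the Theorem of section~\ref{sec:eqs}. It holds at every positive temperature, for times and mean square fields that stay bounded as $N\to\infty$. We treat both the isotropic Hamiltonian used in \cite{BDG,DS} and the multilinear one written in \cite{Biroli}. For the first there is no condition on the initial configuration. For the second the error also involves $\max_{i,t}|\av{s_i(t)}|/\sqrt N$. Some such restriction is necessary, because for $p\geq4$ the multilinear model started from a configuration supported on one site violates the equations.

Several ingredients are borrowed. Obtaining an Onsager term from Gaussian integration by parts is familiar in statics \cite{Chatterjee}. Lemma~\ref{lem:ramer} is a finite dimensional form of Ramer's change of variables \cite{Ramer}, and the same device is used in \cite{CCLZ} to bound the tails of a Gaussian divergence. The idea that enhanced concentration makes a TAP correction valid uniformly over configuration space comes from the static theory of Subag and of Chen, Panchenko and Subag \cite{Subag}. From \cite{BDG} we take the use of the injective norm of the couplings, and of the overlap with the noise as an integrated response. What we add is the observation that thermal covariances are small enough for Ramer's formula to give this uniformity in the dynamics.

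Section~I contains two Gaussian estimates, which do not refer to the model. In section~II we use them to derive the equations, and section~III concludes. Appendix~A constructs the spherical multiplier and compares the dynamics with the diffusion on the sphere. Appendix~B discusses the extra error term of the multilinear model.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Gaussian approach to the reaction term}

In this section $J$ is a centred Gaussian vector with covariance $I/N$ in a Euclidean space $\cV$ of arbitrary finite dimension, and $\cJ\subset\cV$ is open and convex. We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $|\cdot|_\infty$ for the largest absolute value of a coordinate. The operator and Hilbert--Schmidt norms of a linear map are $\|\cdot\|$ and $\|\cdot\|_\HS$.

\subsection{Integration by parts at fixed disorder}

Gaussian integration by parts says that $J\cdot W$ and $N^{-1}\dv W$ have the same mean. For a small field $W$ they are also close sample by sample.

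\begin{lemma}\label{lem:ramer}
Let $W:\cJ\to\cV$ be a $C^1$ map such that
\begin{equation}\label{small}
|W|\le K N^{-1/2},\qquad \|DW\|\le KN^{-1/2},\qquad \|DW\|_\HS\le K .
\end{equation}
Then for every $\varepsilon>0$
\begin{equation}\label{tail}
\mathbb P\left(J\in\cJ,\ |J\cdot W-N^{-1}\dv W|>\varepsilon\right)\le 2\exp\left(N-\frac{\varepsilon N^{3/2}}{2K}\right).
\end{equation}
\end{lemma}

\begin{proof}
Put $\Theta=\pm\sqrt N\,W/(2K)$ and $M=D\Theta$. Then $|\Theta|\le\frac12$, $\|M\|\le\frac12$ and $\|M\|_\HS^2\le N/4$. Since $\cJ$ is convex, $J\mapsto J-\Theta(J)$ is injective on $\cJ$. Its image has Gaussian measure at most one, that is,
\[
\mathbb E\left[\mathbf 1_\cJ\; e^{NJ\cdot\Theta-N|\Theta|^2/2}\,\det(I-M)\right]\le1 .
\]
For $k\geq2$ we have $|\Tr M^k|\le\|M\|^{k-2}\|M\|_\HS^2$, so that
\[
\ln\det(I-M)=-\sum_{k\ge1}\frac{\Tr M^k}{k}\ge-\dv\Theta-\|M\|_\HS^2 .
\]
Hence $\mathbb E[\mathbf 1_\cJ\exp(NJ\cdot\Theta-\dv\Theta)]\le e^N$. Markov's inequality, applied with both signs, gives (\ref{tail}).
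\end{proof}

\subsection{Thermal covariances}

The thermal noise is a standard Brownian motion $(B_t)_{t\le T}$ in $\mathbb R^N$, independent of $J$. The average over $B$ at fixed $J$ is $\av{\cdot}$, and $\Var$ and $\Cov$ always refer to this average. Let $D_B\Psi=(D_u\Psi)_{u\le T}$ be the Malliavin derivative of $\Psi$, that is, its derivative with respect to the white noise $\dot B_u$. We use two standard facts \cite{Nualart}, the Poincar\'e inequality and integration by parts. For a scalar $\Psi$ in the Sobolev space $\mathbb D^{1,2}$,
\begin{equation}\label{wiener}
\Var\Psi\le\int_0^T\av{|D_u\Psi|^2}du,\qquad \av{\Psi B_t}=\int_0^t\av{D_u\Psi}du .
\end{equation}

From now on $K$ denotes a constant independent of $N$, which may change from line to line. Let $U(J,B)$ take values in a Euclidean space of any dimension. We call $U$ {\em regular} if it is $C^1$ in $J$, its coordinates are in $\mathbb D^{1,2}$, and for all $J\in\cJ$
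\begin{equation}\label{regular}
\av{|U|^2}\le K,\qquad \|D_BU\|\le KN^{-1/2},\qquad \|D_JU\|\le K,\qquad \|D_JU\|_\HS\le KN^{1/2}.
\end{equation}
The last three bounds are required for every noise history. If $U$ is regular, so is $\av U$. By the product rule, a tensor product of a fixed number of regular variables, each bounded by $K$, is regular.

\begin{lemma}\label{lem:cov}
If $U$ and $V$ are regular, then $\Cov(U,V)=\av{U\otimes V}-\av U\otimes\av V$ is a $C^1$ function of $J$ which satisfies the bounds (\ref{small}).
\end{lemma}

\begin{proof}
By (\ref{wiener}), $\Var(a\cdot U)\le K/N$ for every unit vector $a$. Therefore
\[
|\Cov(U,Y)|^2\le\frac KN\av{|Y|^2}
\]
for every scalar $Y$, by the Cauchy--Schwarz inequality. Summing over coordinates extends this to vectors $Y$. The same bound holds with $V$ in place of $U$. Taking $Y=V$ gives the first bound in (\ref{small}).

By dominated convergence we may differentiate under the average. In a direction $E\in\cV$ we get $\partial_E\Cov(U,V)=\Cov(\partial_EU,V)+\Cov(U,\partial_EV)$, and so
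\[
|\partial_E\Cov(U,V)|^2\le\frac KN\av{|\partial_EU|^2+|\partial_EV|^2}.
\]
The supremum over unit vectors $E$ gives the second bound. The sum over an orthonormal basis gives the third.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Dynamical TAP approach}

\subsection{Formalism}\label{sec:form}

Fix an integer $p\ge2$, an inverse temperature $\beta>0$, a time horizon $T$ and a bound $A$ on the external field. The constants $K$, and those implied by $O(\cdot)$, depend only on these four numbers. We rescale the spins as $x=s/\sqrt N$, so that the sphere has radius one, and we write $\tr=N^{-1}\Tr$.

In the {\em isotropic} model $\cV$ is the space of symmetric tensors of order $p$ on $\mathbb R^N$. In the {\em multilinear} model it is the subspace of those whose entries vanish when two indices coincide. In both cases $\Pi$ is the orthogonal projection from all tensors of order $p$ onto $\cV$, and $J$ is Gaussian in $\cV$ with covariance $I/N$. The Hamiltonian and the force are
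\begin{equation}
H=-\frac N{\sqrt2}\,J\cdot x^{\otimes p},\qquad F_J(x)=\frac{\beta}{\sqrt2}\,\nabla_x\left(J\cdot x^{\otimes p}\right).
\end{equation}
In the multilinear model this is exactly the Hamiltonian of \cite{Biroli}: a sum over $i_1<\dots<i_p$ of the monomials $s_{i_1}\cdots s_{i_p}$, with independent coefficients of variance $p!/(2N^{p-1})$. We set
\[
\nu(q)=\tfrac12\beta^2q^p,\qquad \mu=\tfrac12p\beta^2,\qquad\text{so that}\qquad \nu'(q)=\mu q^{p-1},\quad \nu''(q)=\mu(p-1)q^{p-2}.
\]

Let $\cJ$ be the open convex set on which $\max J\cdot(a_1\otimes\dots\otimes a_p)<L$, the maximum being over unit vectors. This maximum is at most twice the maximum over a $\frac1{2p}$-net of the sphere, which can be chosen with at most $(1+4p)^N$ points. Thus, for a suitable $L=L(p)$,
\begin{equation}\label{good}
\mathbb P(J\notin\cJ)\le(1+4p)^{pN}e^{-NL^2/8}\le e^{-N}.
\end{equation}
In what follows $J\in\cJ$.

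As in \cite{Biroli}, the spherical constraint will be imposed on average, by a multiplier that does not depend on the noise. A superlinear force could then make the process explode, so we cut it off far from the sphere. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,4]$ and to $0$ on $[9,\infty)$. Put $\phi(x)=\chi(|x|^2)x$ and $f=F_J\circ\phi$. Then $f=F_J$ for $|x|\le2$. The maps $\phi$ and $f$ are bounded by $K$, and so are the operator norms of their first two derivatives. The Langevin equation is
\begin{equation}\label{langevin}
dx_t=\left[f(x_t)+h_t-\lambda(t)x_t\right]dt+dw_t,\qquad w_t=\sqrt{2/N}\,B_t .
\end{equation}
Its {\em data} are a unit vector $x_0$ and continuous functions $h,\lambda$ with $|h_t|\le A$ and $|\lambda(t)|\le\Lambda$. The magnetic field $h_i(t)$ of \cite{Biroli} is $\sqrt N(h_t)_i/\beta$. Appendix~A shows, by a Picard iteration, that for each $J\in\cJ$, $x_0$ and $h$ exactly one continuous $\lambda$ gives $\av{|x_t|^2}=1$ for all $t$. This {\em spherical multiplier} is bounded by a constant $\Lambda(p,\beta,A)$, which is our choice of $\Lambda$. For the moment $\lambda$ is left free.

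Let $G(t,u)$ solve $\partial_tG=(Df(x_t)-\lambda(t))G$ with $G(u,u)=I$, and put $G(t,u)=0$ for $t<u$. By Gronwall's lemma $\|G\|\le K$, $\av{|x_t|^2}\le K$ and $\av{|x_t-x_u|^2}\le K|t-u|$. The observables are
\begin{equation}
m_t=\av{x_t},\quad C(t,u)=\av{x_t\cdot x_u},\quad Q(t,u)=m_t\cdot m_u,\quad R(t,u)=\av{\tr G(t,u)} .
\end{equation}
Thus $\sqrt N(m_t)_i=\av{s_i(t)}$, and $R$ is the mean local response to $h$ at fixed $\lambda$. We also define
\begin{equation}
\kappa=0\quad\text{(isotropic model)},\qquad \kappa=\sup_{t\le T}|m_t|_\infty\quad\text{(multilinear model)}.
\end{equation}

Differentiating (\ref{langevin}) at fixed data gives
\begin{equation}\label{deriv}
D_ux_t=\sqrt{2/N}\,G(t,u),\qquad \partial_Ex_t=\int_0^tG(t,u)F_E(z_u)\,du,\qquad\text{where } z_u=\phi(x_u).
\end{equation}
Since $|F_E(z_u)|\le K|E|$, the map $D_Jx_t$ has norm at most $K$. Its rank is at most $N$, so its Hilbert--Schmidt norm is at most $K\sqrt N$. Hence $x_t$ is regular. So are $w_t$ and the bounded variables $z_t$ and $n_t=\av{z_t}$.

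\subsection{The reaction term}\label{sec:reaction}

Fix the data, two times $t,t'\in[0,T]$ and a vector $v$ with $|v|\le1$, all independent of $J$. Let the test vector $y$ be one of the three regular variables
\[
y=v,\qquad y=x_{t'},\qquad y=w_{t'} .
\]
All the TAP equations will follow from the smallness of
\begin{align}
\rho(y)={}&\av{y\cdot\left(f(x_t)-F_J(m_t)\right)}
-\int_0^tR(t,u)\Big[\nu''(C(t,u))\av{y\cdot x_u}-\nu''(Q(t,u))\av y\cdot m_u\Big]du\nonumber\\
&-\theta\int_0^{t'}R(t',u)\Big[\nu'(C(t,u))-\nu'(Q(t,u))\Big]du ,\label{rho}
\end{align}
where $\theta=1$ for the choice $y=x_{t'}$ and $\theta=0$ for the other two.

Consider the vector field on $\cJ$
\begin{equation}\label{W}
W=\frac{p\beta}{\sqrt2}\,\Pi\av{\left(z_t^{\otimes(p-1)}-n_t^{\otimes(p-1)}\right)\otimes y},\qquad\text{so that}\qquad E\cdot W=\av{y\cdot\left(F_E(z_t)-F_E(n_t)\right)}
\end{equation}
for $E\in\cV$. The average which defines $W$ equals the telescoping sum
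\[
\Cov\left(z_t^{\otimes(p-1)},y\right)+\sum_{j=1}^{p-2}\Cov\left(z_t^{\otimes j},\ z_t\otimes n_t^{\otimes(p-2-j)}\otimes\av y\right).
\]
By Lemma~\ref{lem:cov}, $W$ satisfies (\ref{small}), and so (\ref{tail}) holds. In the rest of this subsection we show that
\begin{equation}\label{key}
\rho(y)=J\cdot W-N^{-1}\dv W+O(N^{-1/4}+\kappa)\qquad\text{at every $J\in\cJ$ for which }\sup_uC(u,u)\le2 .
\end{equation}

{\em The chain rule.} Let $E$ run over an orthonormal basis of $\cV$. For vectors $a,b$ and a matrix $M$ define
\[
\Gamma(a,b;M)=\frac1N\sum_EF_E(a)\cdot MF_E(b),
\]
and let $\Gamma_y(a,b;M)$ be its derivative with respect to $a$ in the direction $y$. In $\dv W=\sum_E\partial_E(E\cdot W)$ the derivative falls on $z_t$, on $n_t$ or on $y$. We insert (\ref{deriv}) and use that $DF_E$, being a Hessian, is symmetric. With $\tilde G=D\phi(x_t)G(t,u)$, the result is the exact identity
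\begin{align}
\frac{\dv W}N={}&\int_0^t\av{\Gamma_y(z_t,z_u;\tilde G)-\Gamma_{\av y}(n_t,z_u;\tilde G)}du\nonumber\\
&+\theta\int_0^{t'}\av{\Gamma(z_t,z_u;G(t',u))-\Gamma(n_t,z_u;G(t',u))}du .\label{div}
\end{align}

{\em The sum over the couplings.} We have $\Gamma=N^{-1}\sum_{ij}M_{ij}\gamma_{ij}$, where
\[
\gamma_{ij}=\sum_EF_E(a)_iF_E(b)_j=\frac{\beta^2}2\,\frac{\partial^2}{\partial a_i\partial b_j}\left(\Pi a^{\otimes p}\cdot b^{\otimes p}\right).
\]
We claim that for $|a|,|b|,\|M\|\le K$
\begin{equation}\label{contract}
\Gamma=\nu'(a\cdot b)\tr M+O(\zeta),\qquad \Gamma_y=\nu''(a\cdot b)\,(y\cdot b)\tr M+O(\zeta|y|),
\end{equation}
with $\zeta=N^{-1/2}$ in the isotropic model and $\zeta=N^{-1/2}+|b|_\infty$ in the multilinear one. Since $\|M\|_\HS\le K\sqrt N$, a part of $\gamma$ with bounded Hilbert--Schmidt norm contributes $O(N^{-1/2})$. This settles the isotropic model, where
\[
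\gamma_{ij}=\nu'(a\cdot b)\,\delta_{ij}+\nu''(a\cdot b)\,b_ia_j .
\]

In the multilinear model, let $P_k^S$ be the sum of $\prod_{l}a_{j_l}b_{j_l}$ over the $k$-tuples of distinct sites outside $S$. Then $\gamma_{ii}=\mu P_{p-1}^{\{i\}}$, and $\gamma_{ij}=\mu(p-1)b_ia_jP_{p-2}^{\{i,j\}}$ for $i\ne j$. As $|P_k^S|\le(|a||b|)^k$, the off-diagonal part has bounded Hilbert--Schmidt norm. The difference $(a\cdot b)^{p-1}-P_{p-1}^{\{i\}}$ is a sum over tuples which contain $i$ or repeat a site. It is therefore bounded by $K(|a_ib_i|+\sum_ja_j^2b_j^2)\le K|b|_\infty$. Differentiation replaces one factor $a$ by $y$, and the same bounds then hold with a factor $|y|$. This proves (\ref{contract}).

{\em The thermal average.} Assume now that $\sup_uC(u,u)\le2$. The Poincar\'e inequality (\ref{wiener}) has three consequences.
\begin{enumerate}
\item[(i)] We have $\Var|x_u|\le K/N$ and $\av{|x_u|}\le\sqrt2$, so $|x_u|>2$ has thermal probability $O(1/N)$. Hence $\langle\tr\tilde G\rangle=R(t,u)+O(1/N)$. Also $|z_u-x_u|\le K(|x_u|-2)_+$, so $\av{|z_u-x_u|^2}$ and $|n_u-m_u|^2$ are $O(1/N)$.
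\item[(ii)] The overlaps $z_t\cdot z_u$, $n_t\cdot z_u$, $y\cdot z_u$ and $\av y\cdot z_u$ have variance $O(1/N)$. By (i), their means are $C(t,u)$, $Q(t,u)$, $\av{y\cdot x_u}$ and $\av y\cdot m_u$, up to $O(N^{-1/2})$.
\item[(iii)] Each coordinate $Z$ of $x_u-m_u$ satisfies $\av{Z^2}\le K/N$ and $\Var Z^2\le K\av{Z^2}/N$, so $\av{Z^4}\le K/N^2$. Summing over the sites gives $\av{|z_u|_\infty^2}^{1/2}\le|m_u|_\infty+KN^{-1/4}$.
\end{enumerate}

Insert (\ref{contract}) in (\ref{div}). By (iii) and the Cauchy--Schwarz inequality the errors average to $O(N^{-1/4}+\kappa)$. The normalised traces are bounded, so by (ii) each overlap can be replaced by its mean at a cost $O(N^{-1/2})$, beginning with the overlap that contains $y$. Only the traces remain to be averaged, and they give $R(t,u)$ and $R(t',u)$. We obtain the two integrals in (\ref{rho}). Finally, by (\ref{W}) and (i), $J\cdot W$ is the first term of (\ref{rho}) up to $O(N^{-1/2})$. This proves (\ref{key}).

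\subsection{Data correlated with the couplings}\label{sec:net}

Put $\varepsilon=N^{-1/5}$ and
\begin{equation}
\eta=N^{-1/5}+\kappa .
\end{equation}
Divide the set of all parameters $(x_0,h,\lambda,t,t',v)$ into cells, independently of $J$. Within a cell we require that $t$ and $t'$ vary by at most $\varepsilon^2$, and that
\[
x_0,\qquad v,\qquad \int_0^uh_r\,dr,\qquad \int_0^u\lambda(r)\,dr
\]
vary by at most $\varepsilon$, for all $u\le T$. The two integrals are $K$-Lipschitz in $u$, so it is enough to locate them at $K/\varepsilon$ times. A bounded ball of $\mathbb R^N$ is covered by $(K/\varepsilon)^N$ balls of radius $\varepsilon/4$. Hence $\exp(KN^{6/5}\ln N)$ cells suffice. Choose a representative in each.

The right hand side of (\ref{tail}) is $2\exp(N-N^{13/10}/K)$, and $13/10>6/5$. For large $N$, a union bound and (\ref{good}) therefore give an event $\Omega\subset\cJ$, of probability at least $1-2e^{-N}$, on which
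\begin{equation}\label{net}
|J\cdot W-N^{-1}\dv W|\le\varepsilon\qquad\text{for all representatives and all three choices of $y$.}
\end{equation}

Now compare any point of a cell with its representative, marked by a bar, for the same $J$ and the same noise. With $a(u)=\int_0^u(\lambda-\bar\lambda)$, an integration by parts gives
\[
x_u-\bar x_u=\left\{x_0-\bar x_0+\int_0^u(h_r-\bar h_r)\,dr-a(u)\bar x_u+\int_0^ua(r)\,d\bar x_r\right\}+\int_0^u\left[f(x_r)-f(\bar x_r)-\lambda(r)(x_r-\bar x_r)\right]dr .
\]
The term in braces has mean square $O(\varepsilon^2)$. By Gronwall's lemma, $\av{|x_u-\bar x_u|^2}\le K\varepsilon^2$ for all $u$. Next,
\begin{equation}\label{G0}
G(t,u)=e^{-\int_u^t\lambda}\,G_0(t,u),\qquad \partial_tG_0=Df(x_t)G_0,\qquad G_0(u,u)=I ,
\end{equation}
and $Df$ is $K$-Lipschitz, so $|R-\bar R|\le K\varepsilon$. A shift of time by $\varepsilon^2$ moves $x$ and $w$ by $O(\varepsilon)$ in root mean square, and $R(t,u)$ is bounded and Lipschitz on $t\geq u$. It follows that $\rho(y)$, $\kappa$ and $C(u,u)$ vary by $O(\varepsilon)$ within a cell.

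In particular, if $C(u,u)\equiv1$ at some point of a cell, then for large $N$ the representative satisfies the condition in (\ref{key}). Combining (\ref{key}) with (\ref{net}), we conclude that on $\Omega$
\begin{equation}\label{main}
|\rho(y)|\le K\eta\qquad\text{for all data with $C(u,u)\equiv1$, all $t,t',v$ and all three choices of $y$.}
\end{equation}
Since (\ref{main}) holds for all these parameters at once, they may now be chosen as functions of $J$.

\subsection{Dynamical TAP equations}\label{sec:eqs}

We write $\Delta=C-Q$ and $q(t)=Q(t,t)$.

\begin{theorem}
Fix $p\ge2$ and $\beta,T,A\in(0,\infty)$, and consider either of the two models. For $N\ge N_0(p,\beta,T,A)$ the following holds with probability at least $1-2e^{-N}$ over the couplings. For every unit vector $x_0$ and every continuous field with $|h_t|\le A$, the dynamics (\ref{langevin}) with its spherical multiplier satisfies, for all $t,t'\in[0,T]$,
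\begin{align}
(\partial_t+\lambda(t))\,m_t={}&h_t+F_J(m_t)+\int_0^t\big[\nu''(C(t,u))-\nu''(Q(t,u))\big]R(t,u)\,m_u\,du+O(\eta),\label{tm}\\
(\partial_t+\lambda(t))\,\Delta(t,t')={}&2R(t',t)+\int_0^{t'}\big[\nu'(C(t,u))-\nu'(Q(t,u))\big]R(t',u)\,du\nonumber\\
&+\int_0^t\nu''(C(t,u))R(t,u)\Delta(u,t')\,du+O(\eta)\qquad(t\ne t'),\label{tc}\\
(\partial_t+\lambda(t))\,R(t,t')={}&\int_{t'}^t\nu''(C(t,u))R(t,u)R(u,t')\,du+O(\eta^{1/3})\qquad(t>t'),\label{tr}\\
\lambda(t)(1-q(t))={}&1+\frac12\frac{dq}{dt}+\int_0^t\big[\nu'(C(t,u))-\nu'(Q(t,u))\big]R(t,u)\,du\nonumber\\
&+\int_0^t\nu''(C(t,u))R(t,u)\Delta(u,t)\,du+O(\eta).\label{tl}
\end{align}
Here $\eta=N^{-1/5}$ in the isotropic model and $\eta=N^{-1/5}+\sup_{t\le T}|m_t|_\infty$ in the multilinear model. The error in (\ref{tm}) is measured in Euclidean norm, and all implied constants depend only on $p,\beta,T,A$. Moreover $m_0=x_0$, $C(t,0)=Q(t,0)$, $C(t,t)=R(t,t)=1$, and $R(t,t')=0$ for $t<t'$.
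\end{theorem}

These are the four equations of section II\,C of \cite{Biroli}, where the jump of $R$ at $t=t'$ is written as a term $\delta(t-t')$. In the original spin variables, the error in (\ref{tm}) is a root mean square over the sites.

\begin{proof}
The boundary conditions follow from the definitions. We work on $\Omega$ and use (\ref{main}).

{\em Magnetisations.} Averaging (\ref{langevin}) gives $(\partial_t+\lambda)m_t=h_t+\av{f(x_t)}$. The bound on $\rho(v)$, for all unit vectors $v$, is then (\ref{tm}).

{\em Correlation and multiplier.} By (\ref{wiener}) and (\ref{deriv}),
\begin{equation}\label{noise}
\av{w_{t'}\cdot x_u}=2\int_0^{t'}R(u,r)\,dr,\qquad \av{w_{t'}\cdot f(x_t)}=2\int_0^{t'}\av{\tr Df(x_t)G(t,r)}dr .
\end{equation}
Multiply the integrated form of (\ref{langevin}) by $x_{t'}-m_{t'}$, average, and use the first of these identities. Separately, apply It\^o's formula to $\av{|x_t-m_t|^2}=1-q(t)$. The results are
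\begin{align*}
(\partial_t+\lambda(t))\Delta(t,t')&=2R(t',t)+\av{(x_{t'}-m_{t'})\cdot f(x_t)},\\
\lambda(t)(1-q(t))&=1+\tfrac12\,dq/dt+\av{(x_t-m_t)\cdot f(x_t)} .
\end{align*}
Take $v=m_{t'}$. By (\ref{rho}), $\rho(x_{t'})-\rho(v)$ equals $\av{(x_{t'}-m_{t'})\cdot f(x_t)}$ minus the two integrals in (\ref{tc}). This proves (\ref{tc}) and, with $t'=t$, also (\ref{tl}).

{\em Response.} For $r\le t$ the error in (\ref{tr}) is
\[
\cE(t,r)=\av{\tr Df(x_t)G(t,r)}-\int_r^t\nu''(C(t,u))R(t,u)R(u,r)\,du .
\]
Since $\av{w_{t'}}=0$, equations (\ref{rho}) and (\ref{noise}) give
\[
2\int_0^{t'}\cE(t,r)\,dr=\rho(w_{t'})=O(\eta)\qquad\text{for all }t'\le t .
\]
The matrix $G(t,r)$ is $K$-Lipschitz in both times on $r\le t$, and $\av{|x_t-x_u|^2}\le K|t-u|$. Hence $\cE$ is Lipschitz in $r$ and $\frac12$-H\"older in $t$, with constant $K$. Let $\delta=\min(T,\eta^{2/3})$. If $t\ge\delta$, averaging over an interval of length $\delta$ in $[0,t]$ that contains $r$ gives $|\cE(t,r)|\le K(\eta/\delta+\delta)$. If $t<\delta$, then $|\cE(t,r)|\le|\cE(\delta,r)|+K\sqrt\delta$. As $\eta\le2$, both bounds are $O(\eta^{1/3})$.
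\end{proof}

The equations also determine the observables. Eliminating $dq/dt$ from (\ref{tl}) by means of (\ref{tm}) gives, with $\psi(q)=\nu'(q)+q\nu''(q)$,
\[
\lambda(t)=1+m_t\cdot(h_t+F_J(m_t))+\int_0^t\big[\psi(C(t,u))-\psi(Q(t,u))\big]R(t,u)\,du+O(\eta).
\]
Take any solution of the equations without error terms which is continuous on $t\ge t'$, has symmetric $C$, and has the same boundary conditions. Let $d(t)$ be its largest distance from the true $(m,C,R)$ at times up to $t$. As long as $d\le1$, the two multipliers differ by at most $K(\eta+d)$. Integrating (\ref{tm}) from $0$, and (\ref{tc}) and (\ref{tr}) from $t'$, then gives $d(t)\le K\eta^{1/3}+K\int_0^td$. Thus $d(T)=O(\eta^{1/3})$ when $\eta$ is small.

The proof of the Theorem also applies when $x_0$ is a centred Gaussian vector of covariance $I/N$, counted as part of the noise. Indeed the derivative of $x_t$ with respect to $\sqrt Nx_0$ is $G(t,0)/\sqrt N$, so $x_t$ is still regular. The conditions at time zero are then replaced by $m_0=0$. In zero field $m=0$ solves (\ref{tm}), and the other equations become those of \cite{CHS,CK}, as observed in \cite{Biroli}.

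%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

The four dynamical TAP equations are instances of the single estimate (\ref{main}). Their memory terms are the divergence (\ref{div}), and they involve the whole past because a change of the couplings acts on the trajectory at all earlier times. Correlations between the initial condition and the couplings do not alter these terms: thermal covariances are of order $N^{-1/2}$, which makes a failure of integration by parts too improbable to be produced by a choice of initial condition or field.

Our constants grow with $T$, and we have not tried to optimise the exponents. The long-time analysis of \cite{Biroli} rests on additional Ans\"atze and is not addressed here.

\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Spherical constraint}

Fix $J\in\cJ$, $x_0$ and $h$, and put $\ell_t(x)=1+x\cdot(f(x)+h_t)$. Since $f$ vanishes for $|x|\ge3$, the function $\ell_t$ is $K$-Lipschitz and $|\ell_t(x)|\le K_0+A|x|$, with $K_0=K_0(p,\beta)$. Set $\Lambda=K_0+2A$. It\^o's formula gives
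\begin{equation}\label{norm}
\tfrac12\,\tfrac d{dt}\av{|x_t|^2}=\av{\ell_t(x_t)}-\lambda(t)\av{|x_t|^2}.
\end{equation}

Consider the map which sends a continuous $\lambda$ with $|\lambda|\le\Lambda$ to the function $\av{\ell_t(x_t)}$, truncated to $[-\Lambda,\Lambda]$. For two multipliers, Gronwall's lemma gives $\av{|x_t-\bar x_t|^2}^{1/2}\le K\int_0^t|\lambda-\bar\lambda|$. By Picard iteration the map has a unique fixed point. At this fixed point the truncation is inactive as long as $\av{|x_t|^2}\le4$, and the right hand side of (\ref{norm}) is then $\lambda(t)(1-\av{|x_t|^2})$. Hence $\av{|x_t|^2}=1$ on $[0,T]$. Conversely, a continuous multiplier which enforces this constraint equals $\av{\ell_t(x_t)}$ by (\ref{norm}). It is therefore bounded by $\Lambda$ and is the fixed point.

The following comparison, which is not used in the proof, shows that the cutoff and the averaged form of the constraint have no macroscopic effect. The Langevin diffusion on the unit sphere started from $x_0$ solves
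\[
d\xi_t=\left[f(\xi_t)+h_t-\left(\ell_t(\xi_t)-N^{-1}\right)\xi_t\right]dt+dw_t-\xi_t\,(\xi_t\cdot dw_t).
\]
It does not depend on the cutoff. The integral of the last term has mean square $2t/N$. Moreover
\[
|\ell_t(\xi_t)-\lambda(t)|\le K|\xi_t-x_t|+|\ell_t(x_t)-\av{\ell_t(x_t)}| ,
\]
and $\Var\ell_t(x_t)\le K/N$ by (\ref{wiener}). Subtracting (\ref{langevin}) and applying Gronwall's lemma, we get $\av{|\xi_t-x_t|^2}\le K/N$. Thus $m$, $C$, $Q$ and the integrated response $\frac12\av{x_t\cdot w_{t'}}$ agree for the two dynamics up to $O(N^{-1/2})$, uniformly in $J\in\cJ$, $x_0$ and $h$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Localised magnetisations}

This appendix concerns the multilinear model only.

{\em The term $\kappa$ is small for delocalised data independent of the couplings.} Fix $x_0$ and $h$, and let $\alpha=|x_0|_\infty+\sup_t|h_t|_\infty$. For spins and fields of order one, $\alpha$ is of order $N^{-1/2}$. Fix also $\lambda$, $t$ and a site $i$. By (\ref{deriv}), $g(J)=(m_t)_i$ is $K$-Lipschitz on $\cJ$.

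The reflection $\sigma$ of the $i$th coordinate acts orthogonally on $\cV$ and preserves $\cJ$. Reflecting $J$, $x_0$ and $h$ together changes the sign of $(m_t)_i$. Restoring $x_0$ and $h$ changes $m_t$ by $O(\alpha)$. Hence $|g(J)+g(\sigma J)|\le K\alpha$.

Extend $g$ to $\cV$ by composing it with the nearest point projection onto the closure of $\cJ$, which commutes with $\sigma$. The extension is $K$-Lipschitz and has mean $O(\alpha)$. The Gaussian concentration inequality \cite{Ledoux} gives $\mathbb P(|g-\mathbb Eg|>\varepsilon)\le2\exp(-N\varepsilon^2/2K^2)$. Take $\varepsilon=N^{-1/5}$. As in section~\ref{sec:net}, the pairs $(\lambda,t)$ fall into $\exp(KN^{1/5}\ln N)$ cells, within which $m_t$ varies by $O(\varepsilon)$. A union bound over cells and sites shows that, for large $N$,
\[
\kappa\le K(\alpha+N^{-1/5})
\]
with probability at least $1-\exp(-N^{3/5}/K)$. This holds for all $\lambda$ at once, and so for the spherical multiplier.

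{\em The term $\kappa$ cannot be omitted for $p\ge4$.} Take $x_0=(1,0,\dots,0)$, $h=0$ and any $J\in\cJ$. Since $J$ vanishes on repeated indices, $DF_J(x_0)=0$ and $\tr DF_J\equiv0$. The first identity gives $\av{\|Df(x_u)\|^2}\le Ku$. The second, with (i) of section~\ref{sec:reaction}, gives $\av{\tr Df(x_u)}=O(1/N)$. Iterating the integral form of (\ref{G0}) twice, we obtain
\[
e^{\int_0^t\lambda}R(t,0)=1+O(t^3+1/N).
\]
On the other hand, if (\ref{tr}) holds with an error at most $\delta$, integrating it gives
\[
e^{\int_0^t\lambda}R(t,0)=1+\tfrac12\nu''(1)\,t^2+O(t^{5/2}+\delta).
\]
Choosing $t$ small and fixed shows that $\delta$ stays bounded away from zero as $N\to\infty$.

\end{document}
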